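\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bmu}{\bar\mu_n}

\begin{document}

\title{\bf Complete expansion, with optimal remainder, of the expected spectral measure of light-tailed Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We expand to all orders the expected spectral measure of a Wigner matrix of size $n$, real or complex (with $\E W_{12}^2=0$ in the complex case), in terms of differential operators acting on its GOE or GUE counterpart. Assume that the $L^p$ norms of the entries are $O(p^{\theta/2})$ with $\theta\ge1$, so that $\theta=1$ is the sub-Gaussian case. The expansion is then uniform over polynomials of degree up to $cn^{1/\theta}$ and over bounded functions with frequencies up to $cn^{1/\theta}$. The remainder after $J\le cn^{1/\theta}$ terms is at most $(CJ^\theta/n)^{J/2}$ times a seminorm of the test function. The range of degrees and this remainder are optimal up to the constants. Optimal truncation gives the precision $\exp(-cn^{1/\theta})$, where Enriquez and M\'enard had $o(1/n)$ for a fixed moment. For sub-Gaussian entries, test functions of class $C^q$ are handled with precision $n^{-q}\|f\|_{C^q}$.
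\end{abstract}

\noindent{\bf MSC 2020 Classification:} 60B20.\\
\noindent{\bf Keywords:} Random matrices; moment method; asymptotic expansion.

\section{Introduction and main result}

Consider the $n\times n$ Wigner matrix
\[
X=\frac1{\sqrt n}\,(W_{ij})_{1\le i,j\le n},\qquad W_{ji}=\overline{W_{ij}},
\]
where the variables $(W_{ij})_{1\le i\le j}$ are independent and centered. The diagonal ones are real and share one law, and the others share another law. We put
\[
\E|W_{12}|^2=1,\qquad \E W_{11}^2=s^2,\qquad \E|W_{12}|^4=\alpha .
\]
Two symmetry classes are treated together:
\begin{itemize}
\item {\bf Real case} ($r=1$): $W_{12}$ is real.
\item {\bf Complex case} ($r=0$): $W_{12}$ is complex and $\E W_{12}^2=0$.
\end{itemize}
Let $G$ be the GOE matrix if $r=1$ and the GUE matrix if $r=0$, normalized in the same way. It has $s^2=1+r$ and $\alpha=2+r$, so the parameters
\[
a=s^2-1-r,\qquad \kappa=\alpha-2-r
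\]
measure the deviation of $X$ from $G$.

We compare the expected spectral measures $\bmu$ and $\gamma_n$, defined by
\[
\int f\,d\bmu=\frac1n\E\tr f(X),\qquad \int f\,d\gamma_n=\frac1n\E\tr f(G).
\]
Their moments are denoted by $m_k(n)$ and $g_k(n)$. The measure $\gamma_n$ is explicit in terms of Hermite functions. Our assumption on the tails involves two constants $K,\theta\ge1$:
\begin{equation}\label{H}
\big(\E|W_{ij}|^p\big)^{1/p}\le Kp^{\theta/2}\qquad\text{for all } i,j .
\end{equation}

A series $b(x,\xi)=\sum_m b_m(x)\xi^m$ with polynomial coefficients acts on test functions by
\[
\Op(b)f(x)=\sum_{m\ge0}b_m(x)\,n^{-m}f^{(m)}(x).
\]
The leading term of the expansion is $\Op(e^\Phi)$, where
\[
\Phi(x,\xi)=V(x)\,\xi+\Big(a+\frac{\kappa x^2}{2}\Big)\frac{\xi^2}{2},\qquad
V(x)=\frac a2\,x+\frac\kappa4\,(x^3-2x).
\]
Errors are measured with the seminorm
\[
|f|_{k,R}=\max_{m\ge1,\ 0\le p\le 8k}\ R^{-p}\,n^{-m}\Big|\int x^pf^{(m)}(x)\,d\gamma_n(x)\Big| .
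\]

\begin{theorem}
There are polynomials $P_j(x,\xi)$, $j\ge0$, with $P_j$ depending only on $r$ and on the moments of the entries of order at most $j+4$, starting with
\[
P_0=1,\qquad P_1=\E[W_{11}^3]\Big(\frac{x^2-1}{3}\,\xi+\frac x2\,\xi^2+\frac16\,\xi^3\Big),
\]
for which the following holds. Given $K,\theta,R\ge1$, there are $c,C>0$ depending only on these three numbers such that, if $4\le k\le cn^{1/\theta}$ and \eqref{H} holds for the integers $1\le p\le k$, then
\begin{equation}\label{main}
\bigg|\int f\,d\bmu-\sum_{j=0}^{J-1}n^{-j/2}\int\Op\big(P_je^{\Phi}\big)f\,d\gamma_n\bigg|
\le\Big(\frac{CJ^\theta}{n}\Big)^{J/2}\,|f|_{k,R}
\end{equation}
for every $1\le J\le k-3$ and every polynomial $f$ of degree at most $k$.
\end{theorem}

The proof gives a finite procedure for computing each $P_j$. To sort the terms by powers of $n$, write $P_je^\Phi=\sum_m b_{j,m}(x)\xi^m$ and set
\[
L_j=\sum_{i+2m=j}b_{i,m}(x)\frac{d^m}{dx^m}.
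\]
These operators have polynomial coefficients and do not depend on $n$. The first ones are $L_0f=f$, $L_1f=0$, $L_2f=Vf'$ and $L_3f=\frac13\E[W_{11}^3](x^2-1)f'$.

\begin{corollary}
Assume \eqref{H} for all $p\ge1$. There are $c,C>0$ depending only on $K,\theta$ such that the following holds.
\begin{enumerate}
\item For $1\le k,J\le cn^{1/\theta}$,
\[
\bigg|m_k(n)-\sum_{j<J}n^{-j/2}\int\Op(P_je^\Phi)x^k\,d\gamma_n\bigg|
\le\frac kn\Big(\frac{CJ^\theta}{n}\Big)^{J/2}g_{2\lceil k/2\rceil}(n).
\]
\item If $f:\mathbb R\to\mathbb C$ satisfies $\|f^{(m)}\|_\infty\le M(cn^{1/\theta})^m$ for all $m\ge0$, then for $1\le J\le cn^{1/\theta}$,
\[
\bigg|\int f\,d\bmu-\sum_{j<J}n^{-j/2}\int_{-3}^3\Op(P_je^\Phi)f\,d\gamma_n\bigg|
\le M\Big(\frac{CJ^\theta}{n}\Big)^{J/2}.
\]
\item If $\theta=1$, then for every integer $q\ge1$ and every $f\in C^q(\mathbb R)$,
\[
\bigg|\int f\,d\bmu-\sum_{j<2q}n^{-j/2}\int L_jf\,d\gamma_n\bigg|
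\le\frac{C(K,q)}{n^{q}}\max_{0\le m\le q}\|f^{(m)}\|_\infty .
\]
\end{enumerate}
\end{corollary}

When $J$ is a small multiple of $n^{1/\theta}$, the factor $(CJ^\theta/n)^{J/2}$ is at most $e^{-J}$. For sub-Gaussian entries, discrete ones included, part 2 thus gives the Fourier transform of $\bmu$ at all frequencies up to $cn$ with an exponentially small error. Part 3 gives any polynomial precision on every scale $n^{-1+\epsilon}$, uniformly in the position. At the edges $\pm2$, such scales are far below the spacing $n^{-2/3}$ of the eigenvalues.

Neither the remainder nor the range of degrees can be improved, except for the constants.

\begin{proposition}
Let $\theta\ge1$, and consider the real case with the diagonal of the GOE. There are $K,c>0$ depending on $\theta$ such that, among the laws of $W_{12}$ satisfying \eqref{H} for all $p$, one can find:
\begin{enumerate}
\item for each even $J\ge2$, two laws with the same $\Phi,P_0,\dots,P_{J-1}$ whose moments $m_{J+4}(n)$ differ by at least $n^{-1}(cJ^\theta/n)^{J/2}$ for all $n\ge2$;
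\item a law with $\Phi=0$ such that $m_k(n)\ge2^kg_k(n)$ for all large $n$ and all even $k\ge n^{1/\theta}$.
\end{enumerate}
\end{proposition}

\begin{remark}
Enriquez and M\'enard \cite{EM} proved that, for fixed $k$, the moment $m_k(n)$ is that of $\mathrm{sc}+\nu/n$ up to $o(1/n)$. Here $\mathrm{sc}$ is the semicircle law and $\nu$ is an explicit signed measure. This is the case $J=1$ of \eqref{main} with $k$ fixed, for which \eqref{H} only asks for finitely many moments. Indeed, we get that $\nu$ is its Gaussian value plus the measure with density
\[
-\Big(V(x)\frac{\sqrt{4-x^2}}{2\pi}\Big)'=\frac{\kappa(x^4-4x^2+2)+a(x^2-2)}{2\pi\sqrt{4-x^2}}
\]
on $[-2,2]$, which is their formula. Larger values of $J$ express every further coefficient of $m_k(n)$ through the Gaussian coefficients of Harer and Zagier \cite{HZ} and Ledoux \cite{L}.
\end{remark}

We now place these results among earlier ones. For Gaussian matrices, expansions to all orders for smooth test functions are due to Haagerup and Thorbj{\o}rnsen \cite{HT}. See Chen, Garza-Vargas and van Handel \cite{CGH} and Collins and Nagatsu \cite{CN} for quantitative and multi-matrix versions, and Kopelevitch \cite{Ko} and Naprienko \cite{Na} for convergent expansions with entire test functions.

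For general entries, the term of order $1/n$ appears in the work of Khorunzhy, Khoruzhenko and Pastur \cite{KKP} and of Bai and Yao \cite{BY}. It was recently studied for several matrices by Gurrola-Viramontes and Mingo \cite{GM}. On small scales, G\"otze and Tikhomirov \cite{GT} bounded the Kolmogorov distance between $\bmu$ and $\mathrm{sc}$ by $O(1/n)$, and He and Knowles \cite{HK} computed subleading terms of mesoscopic correlations. The function $V$ occurs in the formula of Landon and Sosoe \cite{LS} for the mean of a bulk eigenvalue.

When $k$ grows with $n$, Sinai and Soshnikov \cite{SS} and Soshnikov \cite{S} found the leading order of $m_k(n)$ up to $k=O(n^{2/3})$ for symmetric sub-Gaussian laws. P\'ech\'e and Soshnikov \cite{PS} treated bounded non-symmetric laws for $k\le n^{6/11-\epsilon}$. We know of no earlier expansion of $\bmu$ for non-Gaussian entries whose remainder is controlled uniformly in the order, or is exponentially small.

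\bigskip

The proof, given in the next section, writes $X$ as a Gaussian matrix plus a complex matrix whose off-diagonal entries have vanishing second moments. The Gaussian part is handled by a linear recursion, and the other part by counting closed walks that use each non-loop edge at least three times. Several tools are borrowed. The decomposition is the classical integral formula for Wick ordering. The recursion is a form of the loop equations, written for trace polynomials as in \cite{DHK}, and we invert it in the manner of the Weingarten orthogonality relations \cite{CM}. The count of walks is the one behind MacMahon's master theorem; a related cycle expansion for Wigner matrices is used in \cite{KL}. Passing from polynomials of high degree to smooth functions is in the spirit of \cite{CGH}.

\section{Proof of the theorem}

In this section $C$ denotes constants depending only on $K,\theta,R$, which may change from line to line. For a polynomial $b(x,\xi)$, let $\|b\|$ be the sum of the moduli of its coefficients.

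A partition $\lambda$ has size $|\lambda|$ and has $\ell(\lambda)$ parts, of which $\ell_j(\lambda)$ are equal to $j$. With $z_\lambda=\prod_jj^{\ell_j}\ell_j!$, there are $|\lambda|!/z_\lambda$ permutations of cycle type $\lambda$. Let $t_1,t_2,\dots$ be variables, $t_\lambda=\prod_jt_j^{\ell_j}$ and $\partial_j=\partial/\partial t_j$. We write formal series as $Y=\sum_\lambda Y(\lambda)t_\lambda/z_\lambda$, so that
\begin{equation}\label{rules}
(j\partial_jY)(\lambda)=Y(\lambda\cup j),\qquad (t_jY)(\lambda)=j\,\ell_j(\lambda)\,Y(\lambda\setminus j).
\end{equation}
For a matrix $A$ we put $t_j(A)=\tr A^j$.

Let $f$ be a polynomial. In Section~\ref{s:source} we construct a polynomial $Q^f$, with $Q^f(\lambda)=0$ for $|\lambda|>\deg f$, such that
\begin{equation}\label{Q}
\frac1n\E\tr f(G+A)=Q^f(t(A))
\end{equation}
for all Hermitian $A$ (real symmetric if $r=1$). This polynomial identity extends to complex linear combinations of such matrices.

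Take $X,G,G'$ independent, with $G'$ distributed as $G$. For real $y$, the quantity
\[
\E\tr f(X+G+yG')=\E\tr f\big(X+\sqrt{1+y^2}\,G\big)
\]
is a polynomial in $1+y^2$. Evaluating it at $y=\mathrm i$, we obtain
\begin{equation}\label{start}
\int f\,d\bmu=\sum_{|\lambda|\le\deg f}\frac{Q^f(\lambda)}{z_\lambda}\;\E\,t_\lambda(Z),\qquad Z=X+\mathrm iG'.
\end{equation}
We first study the two factors in this sum. We then identify the term of order $n^{-j/2}$, and finally bound the remainder.

\subsection{Gaussian matrices with a source}\label{s:source}

For a sequence $Y=(Y_j)_{j\ge0}$ of series, put $Y_{-1}=0$ and
\[
(\TT Y)_j=rjY_j+\sum_{i\ge1}t_iY_{j+i}+(1+r)\sum_{i=1}^ji\,\partial_iY_{j-i}.
\]
Call $j+|\lambda|$ the \emph{weight} of the coefficient $Y_j(\lambda)$. By \eqref{rules}, $\TT$ acts separately on the coefficients of each weight $d$, through a finite matrix with nonnegative entries and row sums
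\begin{equation}\label{rows}
rj+|\lambda|+(1+r)j\le3d .
\end{equation}

Define $F^f=(F^f_j)_{j\ge0}$, linearly in $f$, by $F^1=(1,0,0,\dots)$ and
\begin{equation}\label{F1}
F^{xf}_{j-1}-F^f_{j-2}=\big((1+\TT/n)F^f\big)_j\qquad(j\ge1).
\end{equation}
Its coefficients of weight larger than $\deg f$ vanish. We claim that
\begin{equation}\label{matrix}
\E f(G+A)=\sum_jA^jF_j^f(t(A)).
\end{equation}
Assume this for $f$. By Gaussian integration by parts, $\E[Gf(G+A)]$ is obtained by differentiating \eqref{matrix} in the direction $G'$, multiplying on the left by $G'$, and averaging. If $B$ is a power of $A$, then
\[
\E[G'BG']=\frac{(\tr B)I+rB}{n},\qquad \E[G'\tr(BG')]=\frac{1+r}{n}B .
\]
The term $A^iF^f_i$ therefore contributes
\[
\sum_{l=0}^{i-1}\frac{\tr A^l}{n}A^{i-1-l}F^f_i+\frac{ri}{n}A^{i-1}F^f_i+\frac{1+r}{n}\sum_{l\ge1}lA^{i+l-1}\partial_lF^f_i .
\]
Add $A\,\E f(G+A)$ and collect the coefficient of $A^{j-1}$, using $\tr A^0=n$. By \eqref{F1} the result is $F^{xf}_{j-1}$, which proves \eqref{matrix} for $xf$.

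Taking the trace, we see that \eqref{Q} holds with
\begin{equation}\label{F2}
Q^f=\big((1+\TT/n)F^f\big)_0 .
\end{equation}
The gradient of \eqref{Q} in $A$ gives $\sum_{j\ge1}A^{j-1}\big(j\partial_jQ^f-F_{j-1}^{f'/n}\big)(t(A))=0$. If $A$ is diagonal with distinct entries, the matrices $I,A,\dots,A^{n-1}$ are linearly independent. Moreover $t_1(A),\dots,t_n(A)$ are algebraically independent. Hence $j\partial_jQ^f=F^{f'/n}_{j-1}$ when $\deg f\le n$. With $\mathcal E=\sum_jt_j\partial_j$, we get in that case
\begin{equation}\label{F3}
\mathcal EQ^f=\sum_{j\ge1}\frac{t_j}{j}F_{j-1}^{f'/n},\qquad Q^f(\emptyset)=\int f\,d\gamma_n .
\end{equation}

\subsection{Generating series}

We now solve \eqref{F1}, \eqref{F2} and \eqref{F3} for all $f$ at once. Let $U_{-1}=0$, $U_0=1$, $U_j=xU_{j-1}-U_{j-2}$ be the Chebyshev polynomials, and put
\[
S=\xi\sum_{j\ge1}U_{j-1}(x)\frac{t_j}{j}.
\]
Say that a series has \emph{length at most $l$} if it only involves the $t_\lambda$ with $\ell(\lambda)\le l$.

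\begin{lemma}\label{l:symbol}
There are polynomials $\sigma_\lambda(\varepsilon)$ in $(x,\xi)$, of degree at most $|\lambda|$, depending only on $r$ and on a parameter $\varepsilon$, with $\sigma_\emptyset=1$ and the following properties.
\begin{enumerate}
\item[(a)] If $d=|\lambda|\ge1$, then $\sigma_\lambda$ is divisible by $\xi$, is holomorphic in $\varepsilon$ on the disc $|\varepsilon|\le1/(6d)$, and satisfies $\|\sigma_\lambda\|\le3^d$ there.
\item[(b)] If $6|\lambda|\le n$ and $|\lambda|+\deg f\le n$, then $Q^f(\lambda)=\int\Op(\sigma_\lambda(1/n))f\,d\gamma_n$.
\item[(c)] As formal series, $\sum_\lambda\sigma_\lambda t_\lambda/z_\lambda=e^S\sum_{i\ge0}\varepsilon^i\tau_i$. Here $\tau_0=1$, and $\tau_i$ is a series of length at most $2i$ whose coefficients are polynomials in $(x,\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following system for a sequence of series $\Psi$ and a series $\sigma$ with $\sigma(\emptyset)=1$:
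\begin{equation}\label{system}
\begin{gathered}
\big((1+\varepsilon\TT)\Psi\big)_j=(x+\varepsilon\partial_\xi)\Psi_{j-1}-\Psi_{j-2}\quad(j\ge1),\\
\big((1+\varepsilon\TT)\Psi\big)_0=\sigma,\qquad
\mathcal E\sigma=\xi\sum_{j\ge1}\frac{t_j}{j}\Psi_{j-1}.
\end{gathered}
\end{equation}
Set $\sigma_\lambda=\sigma(\lambda)$. In weight $0$ the system says $\Psi_0(\emptyset)=1$. For $\lambda\neq\emptyset$, its last equation reads
\begin{equation}\label{average}
\sigma_\lambda=\xi\sum_j\frac{\ell_j(\lambda)}{\ell(\lambda)}\Psi_{j-1}(\lambda\setminus j).
\end{equation}
Thus the coefficients of $(1+\varepsilon\TT)\Psi$ of weight $d\ge1$ are determined by those of $\Psi$ of weights $d-1$ and $d-2$. For $|\varepsilon|\le1/(6d)$, \eqref{rows} shows that $1+\varepsilon\TT$ is invertible in weight $d$, and that its inverse has norm at most $2$ for the maximum norm.

The system therefore has a unique solution. Its coefficients of weight $d$ have degree at most $d$ in $(x,\xi)$ and are holomorphic on this disc. The maximum $M_d$ of their norms on the disc satisfies $M_d\le2(\frac76M_{d-1}+M_{d-2})$, so $M_d\le3^d$. Together with \eqref{average}, this proves (a).

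For $\varepsilon=1/n$ we have
\[
\Op(b)(xf)=\Op\big((x+\varepsilon\partial_\xi)b\big)f,\qquad \Op(b)(f'/n)=\Op(\xi b)f .
\]
Hence the numbers $\int\Op(\Psi_j(\lambda))f\,d\gamma_n$ satisfy the same equations \eqref{F1}, \eqref{F2}, \eqref{F3} as the numbers $F_j^f(\lambda)$. By induction on the weight $d$, the two families agree whenever $6d\le n$ and $d+\deg f\le n$. This gives (b).

For (c), write $\Psi_j=e^S\sum_i\varepsilon^i\psi_{j,i}$ and $\sigma=e^S\sum_i\varepsilon^i\tau_i$. We show by induction on $i$ that $\tau_i$ and all the $\psi_{j,i}$ have length at most $2i$. The operators $e^{-S}\TT e^S$ and $e^{-S}\partial_\xi e^S$ increase the length by at most one. So, modulo series of length at most $2i-1$, the first two equations of \eqref{system} give
\[
\psi_{0,i}\equiv\tau_i,\qquad\psi_{j,i}\equiv x\psi_{j-1,i}-\psi_{j-2,i},\qquad\text{whence}\quad\psi_{j,i}\equiv U_j\tau_i .
\]
For $i=0$ these are equalities. Since $\mathcal ES=S$, the third equation becomes
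\[
\mathcal E\tau_i=\xi\sum_{j\ge1}\frac{t_j}{j}\big(\psi_{j-1,i}-U_{j-1}\tau_i\big).
\]
The right side has length at most $2i$, and is zero if $i=0$. As $\mathcal Et_\lambda=\ell(\lambda)t_\lambda$, the induction is complete and $\tau_0=1$.
\end{proof}

\subsection{Counting closed walks}

Let $\zeta=\sqrt n\,Z$. We regard it as a corner of an infinite array whose law does not depend on $n$. Its entries are centered, and
\begin{equation}\label{zeta}
\E\zeta_{12}^2=\E\zeta_{21}^2=\E\zeta_{12}\zeta_{21}=0,\quad
\E\zeta_{11}^2=a,\quad\E\zeta_{11}^3=\E W_{11}^3,\quad\E(\zeta_{12}\zeta_{21})^2=\kappa .
\end{equation}
Write $[d]=\{1,\dots,d\}$. If $\pi$ is a permutation of $[d]$ of cycle type $\lambda$, then
\[
\E\,t_\lambda(Z)=n^{-d/2}\sum_{\iota:[d]\to[n]}\E\prod_{l=1}^d\zeta_{\iota(l)\iota(\pi l)} .
\]
The pair $(\pi,\iota)$ is a family of $\ell(\lambda)$ closed walks. It defines a multigraph on $\iota([d])$ with the $d$ edges $\{\iota(l),\iota(\pi l)\}$. We write $m_e$ for the multiplicity of an edge $e$.

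Call a multigraph \emph{admissible} if all its degrees are even and positive (a loop counts twice), its loops have multiplicity at least $2$, and its other edges have multiplicity at least $3$. By \eqref{zeta}, only admissible graphs contribute. If such a graph has $v$ vertices and $d$ edges counted with multiplicity, its \emph{excess} is
\[
h=d-2v .
\]
A connected component is \emph{elementary} if it consists of one double loop or of one quadruple non-loop edge. Such components have excess $0$. The union of the other components is the \emph{core}. We claim that, if the core has $d_0$ edges,
\begin{equation}\label{excess}
\sum_e(m_e-4)_+\le h\qquad\text{and}\qquad d_0\le4h .
\end{equation}
Both inequalities are additive over components. So take a connected non-elementary graph with $w$ distinct non-loop edges, and let $\Sigma=\sum_e(m_e-4)_+$.

\medskip\noindent{\bf Case 1: $v=1$.} Here $d\ge3$ and $h=d-2$, and both inequalities are clear.

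\medskip\noindent{\bf Case 2: the $w$ edges contain a cycle.} Then $v\le w$ and $d\ge3w+\Sigma$. This gives $h\ge\Sigma$ and $h\ge d/3$.

\medskip\noindent{\bf Case 3: the $w$ edges form a tree, with $w\ge1$.} Since the degrees are even, each of these edges has even multiplicity. Thus $d\ge4w+\Sigma$ and $h=d-2w-2\ge\Sigma$. The inequality $d\le4h$ means $3d\ge8(w+1)$. It follows from $d\ge4w$ if $w\ge2$, and from $d\ge6$ if $w=1$.

\medskip
For $|\lambda|=d$ and $v=(d-h)/2$, define
\[
c_h(\lambda)=\frac1{v!}\sum_{\iota}\E\prod_{l=1}^d\zeta_{\iota(l)\iota(\pi l)},
\]
where $\iota$ runs over the surjections $[d]\to[v]$ with an admissible graph. We set $c_h(\lambda)=0$ if $v$ is not a nonnegative integer, and $c_0(\emptyset)=1$. These numbers do not depend on $n$. By \eqref{excess}, they only involve moments of order at most $\min(d,h+4)$. An increasing relabeling of the vertices does not change the expectations, so
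\begin{equation}\label{EZ}
\E\,t_\lambda(Z)=\sum_{h\ge0}n^{-h/2}\,\varphi_{(d-h)/2}(1/n)\,c_h(\lambda),\qquad
\varphi_v(\varepsilon)=\prod_{l=0}^{v-1}(1-l\varepsilon).
\end{equation}
Again by \eqref{excess}, there are at least $d/4-h$ elementary components. Each component carries at least one of the walks, whence
\begin{equation}\label{length}
c_h(\lambda)\ne0\ \Longrightarrow\ \ell(\lambda)\ge d/4-h .
\end{equation}

\begin{lemma}\label{l:count}
If $d\ge1$ and \eqref{H} holds for $p\le\min(d,h+4)$, then
\[
\sum_{|\lambda|=d}\frac{|c_h(\lambda)|}{z_\lambda}\le\frac{C^d\,d^{\theta h/2}}{\lceil(d/4-h)_+\rceil!}.
\]
\end{lemma}

\begin{proof}
Summing over $\lambda$ with the weights $1/z_\lambda$ amounts to averaging over $\pi$. Prescribe the number $N_{uu'}$ of steps from $u$ to $u'$, and let $N_u=\sum_{u'}N_{uu'}=\sum_{u'}N_{u'u}$. The number of corresponding pairs $(\pi,\iota)$ is
\[
\frac{d!}{\prod N_{uu'}!}\prod_uN_u!\,.
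\]
Indeed, one assigns a step to each label $l\in[d]$, and then matches, at each vertex, the incoming labels with the outgoing ones. For a given undirected graph, the sum of $1/\prod N_{uu'}!$ over the orientations is at most $2^d/\prod m_e!$.

An edge of multiplicity $m$ contributes a moment of modulus at most $(Cm^{\theta/2})^m$. The sum to be bounded is thus at most $C^d\,\Omega(d,v)$, where
\[
\Omega(d,v)=\frac1{v!}\sum_H\ \prod_uN_u!\ \prod_e\frac{m_e^{\theta m_e/2}}{m_e!}.
\]
Here $H$ runs over the admissible graphs on $[v]$ with $d$ edges, and $2N_u$ is the degree of $u$.

We first prove that
\begin{equation}\label{Omega}
\Omega(d,v)\le C^dd^{\theta h/2}.
\end{equation}
For $1\le m\le d$ we have $m^{\theta m/2}/m!\le C^md^{(\theta-1)(m-4)_+/2}/\sqrt{m!}$. By \eqref{excess}, the product over the edges is therefore at most $C^dd^{(\theta-1)h/2}\prod_e(m_e!)^{-1/2}$.

Fix the numbers $N_u$. They are positive and sum to $d$, so there are at most $2^d$ choices. For each pair $e=\{u,u'\}$, loops included, put $y_e=\sqrt{N_uN_{u'}/d}$. Then
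\[
\prod_uN_u!\le\prod_uN_u^{N_u}=d^{d/2}\prod_ey_e^{m_e},\qquad\sum_ey_e^2\le d .
\]
We also have $1+\sum_{m\ge2}y^m/\sqrt{m!}\le e^{Cy^2}$ for $y\ge0$. This is clear for $y\le1$, and for $y\ge1$ the Cauchy--Schwarz inequality bounds the left side by $\sqrt2e^{y^2}$. As no multiplicity equals $1$, the sum over the graphs with the given degrees satisfies
\[
\sum_H\prod_e\frac{y_e^{m_e}}{\sqrt{m_e!}}\le\prod_e\Big(1+\sum_{m\ge2}\frac{y_e^m}{\sqrt{m!}}\Big)\le e^{Cd}.
\]
Finally $1/v!\le e^dd^{-v}$ and $d/2-v=h/2$. This proves \eqref{Omega}.

Now consider the graphs with exactly $u_1$ elementary loops and $u_2$ elementary edges. Their core has $v_0=v-u_1-2u_2$ vertices, $d_0=d-2u_1-4u_2$ edges and excess $h$. The elementary components can be placed in
\begin{equation}\label{place}
\frac{v!}{v_0!\,u_1!\,u_2!\,2^{u_2}}
\end{equation}
ways. The summand of $\Omega$ is multiplicative over components, so these graphs contribute at most $C^d\,\Omega(d_0,v_0)/(u_1+u_2)!$, with $\Omega(0,0)=1$. Apply \eqref{Omega} to the core, use $u_1+u_2\ge d/4-h$, and sum over the at most $(d+1)^2$ pairs $(u_1,u_2)$.
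\end{proof}

\subsection{The term of order $n^{-j/2}$}

In view of \eqref{start}, \eqref{EZ} and Lemma~\ref{l:symbol}(b), we set
\[
B_{d,h}(\eta)=\varphi_{(d-h)/2}(\eta^2)\sum_{|\lambda|=d}\frac{c_h(\lambda)}{z_\lambda}\sigma_\lambda(\eta^2),\qquad
b_j=\sum_{d\ge0}\sum_{h\le j}[\eta^{j-h}]B_{d,h}.
\]
Since $\xi$ divides $S$, Lemma~\ref{l:symbol}(c) shows that $[\varepsilon^i]\sigma_\lambda$ is divisible by $\xi^{(\ell(\lambda)-2i)_+}$. In $[\eta^{j-h}]B_{d,h}$ we have $2i\le j-h$. By \eqref{length}, each of its monomials $x^p\xi^m$ therefore satisfies
\begin{equation}\label{support}
p+m\le d\le4(m+j).
\end{equation}
In particular $b_j$ is a well-defined series in $\xi$ with polynomial coefficients, and it only involves moments of order at most $j+4$. We now show that $b_j=P_je^\Phi$ for a polynomial $P_j$.

Let $A$ be a matrix of indeterminates and let $A^N=\prod A_{uu'}^{N_{uu'}}$ be a monomial. For a series $Y$, the coefficient of $A^N$ in $Y(t+t(A))$ is $\Delta_NY(t)$, where $\Delta_N$ is a polynomial in the $\partial_j$. By the definition of $c_h$,
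\[
\sum_{|\lambda|=d}\frac{c_h(\lambda)}{z_\lambda}Y(\lambda)=D_{d,h}Y\big|_{t=0},\qquad
D_{d,h}=\frac1{v!}\sum_N\E[\zeta^N]\,\Delta_N ,
\]
where $N$ runs over the monomials of degree $d$ whose graph is admissible with vertex set $[v]$.

To compute $\Delta_N$, we may set to zero all the entries that do not occur in $A^N$. Traces are additive over diagonal blocks, so $\Delta_N$ is the product of the operators of the components. A double loop has the operator $\partial_2+\frac12\partial_1^2$. For a quadruple edge, the block has $t_{2l}=2(A_{12}A_{21})^l$ and vanishing odd traces, so the operator is $2\partial_4+2\partial_2^2$. From \eqref{zeta} and \eqref{place} we get
\begin{equation}\label{factor}
D_{d,h}=\sum_{d_0+2u_1+4u_2=d}D^\circ_{d_0,h}\frac{\mathcal A^{u_1}\mathcal B^{u_2}}{u_1!\,u_2!},\qquad
\mathcal A=a\big(\partial_2+\tfrac12\partial_1^2\big),\quad\mathcal B=\kappa\big(\partial_4+\partial_2^2\big).
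\end{equation}
Here $D^\circ_{d_0,h}$ is the part of $D_{d_0,h}$ that comes from graphs without elementary components. It vanishes for $d_0>4h$.

Each coefficient $[\varepsilon^l]\varphi_v$ is a polynomial in $v=v_0+u_1+2u_2$. Summing over $u_1,u_2$ and using Lemma~\ref{l:symbol}(c), we find that $b_j$ is a finite sum of terms
\[
D\,e^{\mathcal A+\mathcal B}\big(e^S\tau_i\big)\Big|_{t=0},
\]
with $D$ a polynomial in finitely many $\partial_l$. All these sums converge as formal series in $\xi$.

Conjugation by $e^S$ replaces $\partial_l$ with $\partial_l+\xi U_{l-1}/l$. As $U_1=x$ and $U_3=x^3-2x$, this gives
\[
e^{-S}(\mathcal A+\mathcal B)e^S=\Phi+\mathcal C,
\]
where $\mathcal C$ is a polynomial in $\partial_1,\partial_2,\partial_4$ without constant term, whose coefficients are polynomials in $(x,\xi)$. Since $\tau_i$ has length at most $2i$, we have $\mathcal C^{2i+1}\tau_i=0$. Each term above is therefore $e^\Phi$ times a polynomial, and this defines $P_j$.

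For $j=0$ the core is empty, and $P_0=1$. For $j=1$ only $h=1$ contributes. The core then has an odd number $d_0\le4$ of edges, so it is a triple loop, and
\[
D^\circ_{3,1}=\E[W_{11}^3]\big(\partial_3+\partial_1\partial_2+\tfrac16\partial_1^3\big).
\]
Replacing $\partial_l$ with $\xi U_{l-1}/l$ gives the stated value of $P_1$.

\subsection{The remainder}

Take $c\le1/192$, so that $24d\le n$ whenever $d\le8k$. Put $\eta=n^{-1/2}$ and $\langle b\rangle=\int\Op(b)f\,d\gamma_n$. If $b$ is divisible by $\xi$ and has degree at most $d\le8k$, then
\[
|\langle b\rangle|\le R^d\,\|b\|\,|f|_{k,R}.
\]
By \eqref{start}, \eqref{EZ} and Lemma~\ref{l:symbol}(b), we have the exact formula
\[
\int f\,d\bmu=\sum_{d\le k}\sum_{h\ge0}\eta^h\langle B_{d,h}(\eta)\rangle .
\]
We may add to this sum the terms with $k<d\le8k$ and $h<J$. They are well defined because $h+4\le k$, and they vanish because $\langle\sigma_\lambda(1/n)\rangle=Q^f(\lambda)=0$.

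On the other hand, for $j<J$ the terms of $b_j$ with $d>8k$ are divisible by $\xi^{k+1}$, by \eqref{support}. They annihilate $f$. Since the terms with $d=0$ cancel, the difference in \eqref{main} equals
\begin{equation}\label{diff}
\sum_{d=1}^{8k}\sum_{h<J}\eta^h\langle\widetilde B_{d,h}(\eta)\rangle+\sum_{d=1}^{k}\sum_{h\ge J}\eta^h\langle B_{d,h}(\eta)\rangle ,
\end{equation}
where $\widetilde B_{d,h}$ is $B_{d,h}$ minus its Taylor polynomial of degree $J-h-1$.

On the complex disc of radius $(6d)^{-1/2}$, the factor $\varphi_{(d-h)/2}$ in $B_{d,h}$ has modulus at most $2^d$. Lemmas~\ref{l:symbol}(a) and \ref{l:count} give, on this disc,
\begin{equation}\label{disc}
\|B_{d,h}\|\le\frac{C^dd^{\theta h/2}}{\lceil(d/4-h)_+\rceil!}.
\end{equation}
By Cauchy's inequalities, $\|\widetilde B_{d,h}(\eta)\|$ is at most $2(6d/n)^{(J-h)/2}$ times this bound. In the second sum of \eqref{diff} we use instead $d^\theta/n\le c$. In both sums, the term $(d,h)$ is thus bounded by
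\[
|f|_{k,R}\,\Big(\frac{6d^\theta}{n}\Big)^{J/2}c^{(h-J)_+/2}\,\frac{C^d}{\lceil(d/4-h)_+\rceil!}.
\]
Now $d^J\le J^Je^d$, and
\begin{equation}\label{sumd}
\sum_{d\ge1}\frac{(Ce^{\theta/2})^d}{\lceil(d/4-h)_+\rceil!}\le C_1^{h+1}
\end{equation}
for some $C_1\ge2$ depending only on $K,\theta,R$. The modulus of \eqref{diff} is therefore at most
\[
|f|_{k,R}\,\Big(\frac{6J^\theta}{n}\Big)^{J/2}\sum_{h\ge0}C_1^{h+1}c^{(h-J)_+/2}.
\]
If $c\le(2C_1)^{-2}$, the last sum is at most $3C_1^{J+1}$. This proves the theorem. \qed

\medskip
Cauchy's inequalities, \eqref{disc} and \eqref{sumd} also bound the coefficients themselves. Writing $P_je^\Phi=\sum b_{j,p,m}x^p\xi^m$, and assuming \eqref{H} for $p\le j+4$, we get
\begin{equation}\label{coef}
\sum_{p,m}|b_{j,p,m}|\,R^p\le C\,(Cj^\theta)^{j/2},\qquad\text{with }0^0=1 .
\end{equation}

\begin{remark}
Identical distribution only serves to make the $P_j$ independent of $n$. Suppose that the entries are merely independent and centered, with the second and fourth moments prescribed in the introduction and with \eqref{H}. Average $c_h(\lambda)$ over the $v$-element subsets of $[n]$. Then \eqref{EZ} and Lemma~\ref{l:count} are unchanged. So is \eqref{factor}, because the expectation attached to an elementary component does not depend on its position; for $v>n$ we take \eqref{factor} as a definition. Hence \eqref{main} still holds, with the same $\Phi$, with $P_0=1$, and with $P_1,\dots,P_{J-1}$ depending on $n$.
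\end{remark}

\section{Proofs of the corollary and of the proposition}

We use the standard bound on the operator norm
\begin{equation}\label{tail}
\mathbb P(\|G\|>y)\le Ce^{-ny^2/C}\qquad(y\ge3),
\end{equation}
with $C$ absolute. It follows from Gaussian concentration and $\E\|G\|\to2$; see \cite{AGZ}. It provides an absolute constant $R\ge3$ such that $\E[\|G\|^n\mathbf 1_{\|G\|>R-1}]\le1$. For even $l$, Jensen's inequality gives $g_l(n)\ge1$. Splitting the integral at $|x|=R-1$, we obtain
\begin{equation}\label{ratio}
\int|x|^{l+p}\,d\gamma_n\le R^pg_l(n)\qquad(l,p\ge0\text{ integers},\ l\text{ even},\ l+p\le n).
\end{equation}

Let $c_0\le1/192$ be the constant $c$ of the theorem for this $R$. Let $k_0$ be the largest even integer not exceeding $c_0n^{1/\theta}$, and put $\delta=1/(e^2R)$. Parts 1 and 2 of the corollary are empty unless $cn^{1/\theta}\ge1$. In that case, if $c$ is small enough, we have $cn^{1/\theta}\le\delta k_0\le k_0-3$. We apply the theorem with $k_0$ in the role of $k$.

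\subsection{Moments}

Let $l=2\lceil k/2\rceil$. For $1\le m\le k$ and $p\le8k_0$, Jensen's inequality and \eqref{ratio} give
\[
\int|x|^{p+k-m}\,d\gamma_n\le\int|x|^{p+l}\,d\gamma_n\le R^pg_l(n).
\]
Hence $|x^k|_{k_0,R}\le(k/n)g_l(n)$ for all $k\le k_0$, and part 1 follows. Taking $k=k_0$ and $J=1$, and using \eqref{support} and \eqref{coef}, we also get
\begin{equation}\label{mk0}
m_{k_0}(n)\le Cg_{k_0}(n)\le CR^{k_0}.
\end{equation}

\subsection{Functions with bounded frequencies}

Assume $M=1$, and let $f_0$ be the Taylor polynomial of $f$ at $0$ of degree $k_0-1$. For all $m\ge0$,
\begin{equation}\label{taylor}
n^{-m}|f^{(m)}(x)|\le\delta^m,\qquad
n^{-m}\big|f^{(m)}(x)-f_0^{(m)}(x)\big|\le(e\delta)^{k_0}(1+x^{k_0}).
\end{equation}
For $m\le k_0$, the second bound follows from Taylor's formula and $k_0^{k_0-m}/(k_0-m)!\le e^{k_0}$. For $m>k_0$, it follows from the first bound. By \eqref{ratio} and \eqref{mk0}, we deduce
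\[
|f_0|_{k_0,R}\le3,\qquad\Big|\int(f-f_0)\,d\bmu\Big|\le Ce^{-k_0}.
\]

We apply the theorem to $f_0$. It remains to compare, for each monomial $x^p\xi^m$ of $P_je^\Phi$ with $j<J$, the two integrals
\[
n^{-m}\int x^pf_0^{(m)}\,d\gamma_n\qquad\text{and}\qquad n^{-m}\int_{-3}^3x^pf^{(m)}\,d\gamma_n .
\]
If $m>k_0$, the first vanishes and the second has modulus at most $R^pe^{-k_0}$. If $m\le k_0$, then $p\le8k_0$ by \eqref{support}. By \eqref{taylor}, \eqref{ratio} and the Cauchy--Schwarz inequality, the two integrals then differ by at most
\[
R^p\big(2e^{-k_0}+\mathbb P(\|G\|>3)^{1/2}\big).
\]

We sum these errors using \eqref{coef}, noting that $\sum_{j<J}(Cj^\theta/n)^{j/2}\le2$ for $c$ small. The total error is at most
\[
3(CJ^\theta/n)^{J/2}+C\exp(-c'n^{1/\theta})
\]
for some $c'>0$. With $y=(n/C')^{1/\theta}$, we have $(C'J^\theta/n)^{J/2}=(J/y)^{\theta J/2}\ge e^{-\theta y/2}$. For $C'$ large, this absorbs the exponential term. Part 2 follows.

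\subsection{Functions of class $C^q$}

We may assume that $\max_{m\le q}\|f^{(m)}\|_\infty=1$ and that $\omega=cn\ge2q$, since smaller values of $n$ are covered by the constant. Here $C$ may depend on $q$. Let $\chi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $f_\omega$ be the convolution of $f$ with $\omega\chi(\omega\,\cdot)$. Taylor's formula and Bernstein's inequality give
\[
\|(f-f_\omega)^{(m)}\|_\infty\le C\omega^{m-q}\quad(m\le q),\qquad
\|f_\omega^{(m)}\|_\infty\le C\omega^{(m-q)_+}\quad(m\ge0).
\]

Apply part 2 to $f_\omega$ with $J=2q$. The monomial $x^p\xi^m$ of $P_je^\Phi$ contributes at most $C|b_{j,p,m}|3^pn^{-j/2-\min(m,q)}$. By \eqref{coef}, the monomials with $j+2m\ge2q$ contribute $O(n^{-q})$ in total. The finitely many others make up $\sum_{j<2q}n^{-j/2}L_j$. In these terms and in $\int f_\omega\,d\bmu$, replacing $f_\omega$ with $f$ costs $O(n^{-q})$. By \eqref{tail}, so does replacing $[-3,3]$ with $\mathbb R$. This proves part 3. \qed

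\subsection{Optimality}

Let $W$ have density proportional to $\exp(-|x/\beta|^{2/\theta})$, with $\beta$ chosen so that $\E W^2=1$. Its $L^p$ norm lies between two constant multiples of $p^{\theta/2}$. Here $C$ depends only on $\theta$.

For part 1 of the proposition, put $l=J/2+2$. Let the law of $W'$ be the Gauss quadrature with $l$ nodes for the law of $W$. The two variables have the same moments up to order $2l-1=J+3$, so they give the same $\Phi,P_0,\dots,P_{J-1}$. The quadrature underestimates every polynomial with a nonnegative derivative of order $2l$. Thus the even moments of $W'$ are at most those of $W$, and $W'$ satisfies \eqref{H} with $K$ independent of $J$.

Let $\Pi$ be the monic orthogonal polynomial of degree $l$. It vanishes at the nodes, so
\[
\E W^{2l}-\E (W')^{2l}=\E\,\Pi(W)^2\ge(l^\theta/C)^l .
\]
For the inequality, restrict the integral to $[-y,y]$ with $y=l^{\theta/2}$. There the density is at least $C^{-l}$, and $\int_{-y}^y\Pi^2\ge(y/2)^{2l}$ by the extremal property of Legendre polynomials.

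In $\E\tr X^{2l}$, only the $n(n-1)$ walks that stay on a single non-loop edge distinguish the two laws. The moments $m_{2l}(n)$ therefore differ by $(n-1)n^{-l}\,\E\,\Pi(W)^2$, which gives the claim. Since $g_{J+4}(n)\le R^{J+4}$ in the range of the corollary, this matches the bound in its part 1 up to the value of $C$.

For part 2, fix a large number $\Lambda$. Let $W_{12}$ be distributed as $\Lambda W$ with a small probability, and otherwise according to a symmetric three-point law, chosen so that $\E W_{12}^2=1$ and $\E W_{12}^4=3$. Then $\Phi=0$. For large even $k$,
\[
m_k(n)=\E(X^k)_{11}\ge\E\big((X^2)_{11}\big)^{k/2}\ge\E X_{12}^k\ge\Big(\frac{\Lambda^2k^\theta}{Cn}\Big)^{k/2}.
\]
On the other hand, \eqref{tail} gives $g_k(n)\le(C(1+k/n))^{k/2}\le(2Ck^\theta/n)^{k/2}$ for $k\ge n^{1/\theta}$. It suffices to take $\Lambda^2\ge8C^2$. \qed

\begin{thebibliography}{99}
\small

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

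\bibitem{BY} Z.~D. Bai and J.~Yao. On the convergence of the spectral empirical process of Wigner matrices. \emph{Bernoulli} 11, 2005.

\bibitem{CGH} C.-F. Chen, J.~Garza-Vargas and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem{CM} B.~Collins and S.~Matsumoto. Weingarten calculus via orthogonality relations: new applications. \emph{ALEA} 14, 2017.

\bibitem{CN} B.~Collins and M.~Nagatsu. Smooth multi-trace statistics of classical ensembles: large $N$ expansions, cumulants, and matrix integrals. arXiv:2602.04614.

\bibitem{DHK} B.~K. Driver, B.~C. Hall and T.~Kemp. The large-$N$ limit of the Segal--Bargmann transform on $\mathbb U_N$. \emph{J. Funct. Anal.} 265, 2013.

\bibitem{EM} N.~Enriquez and L.~M\'enard. Asymptotic expansion of the expected spectral measure of Wigner matrices. arXiv:1506.03002.

\bibitem{GT} F.~G\"otze and A.~Tikhomirov. Optimal bounds for convergence of expected spectral distributions to the semi-circular law. arXiv:1405.7820.

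\bibitem{GM} S.~Gurrola-Viramontes and J.~A. Mingo. Infinitesimal freeness of Wigner matrices. arXiv:2609.24023.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Asymptotic expansions for the Gaussian unitary ensemble. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 15, 2012.

\bibitem{HZ} J.~Harer and D.~Zagier. The Euler characteristic of the moduli space of curves. \emph{Invent. Math.} 85, 1986.

\bibitem{HK} Y.~He and A.~Knowles. Mesoscopic eigenvalue density correlations of Wigner matrices. \emph{Probab. Theory Related Fields} 177, 2020.

\bibitem{KKP} A.~Khorunzhy, B.~Khoruzhenko and L.~Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.

\bibitem{KL} F.~Koehler and P.~K. Leung. Wigner matrices and the $\alpha$-determinant. arXiv:2611.30883.

\bibitem{Ko} O.~Kopelevitch. A convergent $1/N$ expansion for GUE. \emph{Ann. Henri Poincar\'e} 19, 2018.

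\bibitem{LS} B.~Landon and P.~Sosoe. Applications of mesoscopic CLTs in random matrix theory. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{L} M.~Ledoux. A recursion formula for the moments of the Gaussian orthogonal ensemble. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.

\bibitem{Na} Y.~Naprienko. A convergent $1/n$-expansion for GSE and GOE. arXiv:1801.02359.

\bibitem{PS} S.~P\'ech\'e and A.~Soshnikov. Wigner random matrices with non-symmetrically distributed entries. \emph{J. Stat. Phys.} 129, 2007.

\bibitem{SS} Ya.~Sinai and A.~Soshnikov. A refinement of Wigner's semicircle law in a neighborhood of the spectrum edge for random symmetric matrices. \emph{Funct. Anal. Appl.} 32, 1998.

\bibitem{S} A.~Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. \emph{Comm. Math. Phys.} 207, 1999.

\end{thebibliography}

\end{document}
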